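# THE COST OF ADAPTATION IN MINIMUM VARIANCE POPULATION MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $D$-kernel Population Monte Carlo algorithm of Douc, Guillin, Marin and Robert tunes a mixture with squared importance weights and pools its generations into a cumulated estimator. We ask how many generations this estimator loses, in the large population limit, to an oracle that knows the best mixture. Suppose that the kernels are positive and the initial variance is finite. If the update is smoothed with a step $\eta\le 1/20$, the loss over an infinite run is at most $C\log D/\eta$ for an absolute constant $C$, and this order is attained. The original update admits no bound in terms of $D$ alone. It loses $O(\log D)$ generations under an envelope condition, with a constant that does not depend on the kernels inside the envelopes. For infinite families of kernels, we prove convergence to the least variance among mixing measures dominated by the initial one, for every smoothing step $\eta<1$ and, under the envelope condition, for the original update.

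**Mathematics Subject Classification.** 65C05, 65K10, 90C25.

*Keywords and phrases.* Importance sampling, mixtures, multiplicative algorithm, population Monte Carlo, rate of convergence, variance reduction.

## 1. INTRODUCTION

Within the Population Monte Carlo (PMC) framework of Cappé *et al.* [2], Douc *et al.* [10] adapt the weights $\alpha$ of a mixture of $D$ kernels so that the asymptotic variance $V(\alpha)$ decreases at every generation. They also combine all generations, with weights inversely proportional to their variances. Generation $t$ is then worth a fraction $V_*/V(\alpha^t)$ of a generation drawn from the best mixture, where $V_*=\min V$. The total number of generations lost to adaptation is
$$\Lambda=\sum_{t\ge0}\left(1-\frac{V_*}{V(\alpha^t)}\right).$$
Is $\Lambda$ finite, and how does it grow with $D$? The experiments of [10] use three kernels, and the decrease of the variance already slows down markedly after a few iterations. The uniform initial mixture can be almost $D$ times worse than the best one, so it is not clear that large families of kernels are affordable.

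We show that $\Lambda$ is at most of order $\log D$ in two situations. In the first, the update is smoothed by a small fixed step, as is customary in the cross-entropy method [11]. The constant then depends on nothing but that step. In the second, the update is the original one, and the kernels satisfy an envelope condition that holds in the option pricing example of [10].

For the Kullback–Leibler update of [9], which is an EM algorithm, a rate $\log D/t$ is classical. It follows from the fact that each step reduces the relative entropy of the optimal weights with respect to the current ones [1,5]. This property fails for the variance update.

The closest results are those of Daudel *et al.* [7] and Daudel and Douc [6]. The update of [10] has the form of their Power Descent with divergence index $-1$. They obtain a rate for the Power Descent when the index exceeds one. For indices below one, they prove convergence for finitely many linearly independent kernels, and for general families if the iterates are assumed to converge. The absence of a rate in this range is pointed out in [6]. The rates in [6,7] for entropic and Rényi descents require a uniform bound on the gradient, which enters both the step size and the constant.

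The function $V$ is also an A-optimality criterion with diagonal information matrices, and Yu [13] studies the monotonicity and convergence of multiplicative algorithms for such criteria. Chu and Li [3] give rates for multiplicative updates under a second order condition with parameters $(\theta,\mu,L)$. For $\log V$ these parameters are in general $(-1,0,2)$, a case that their theorem excludes. Polylogarithmic bounds for related packing problems are known for specially designed algorithms [8].

Our proofs use geometric means of the inverse mixture densities as certificates of optimality. Averaging logarithmic gradients along a trajectory is a known device [4], and the backward recursion on windows below is reminiscent of Shamir and Zhang [12]. The new ingredient is Proposition 4.2, which bounds the mass lost by these geometric means in terms of the decrease of the variance.

Section 2 sets out the updates and Section 3 states the results. Section 4 presents the main estimate. Section 5 contains the lower bounds and the application to option pricing. The longer proofs are collected in Section 6.

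## 2. POPULATION MONTE CARLO

### 2.1. Setting

Let $\nu$ be a nonzero $\sigma$-finite measure and let $q_1,\dots,q_D$ be measurable functions, with $D\ge2$. For $\alpha$ in the simplex $\mathcal S_D$, put
$$q_\alpha=\sum_d\alpha_dq_d,\qquad V(\alpha)=\nu(1/q_\alpha),\qquad G_d(\alpha)=\frac{\nu(q_d/q_\alpha^2)}{V(\alpha)},$$
so that $\sum_d\alpha_dG_d(\alpha)=1$. We start from $\alpha^0=(1/D,\dots,1/D)$ and always assume that
$$0<q_d<\infty\quad\nu\text{-a.e. for all }d,\qquad V(\alpha^0)<\infty.\tag{A1}$$

In [10], the $q_d(x,x')$ are transition densities, $\pi$ is the target, $h$ is the integrand and
$$\nu(dx,dx')=\pi(x')\,(h(x')-\pi(h))^2\,\pi(dx)\pi(dx').$$
Then $V$ is the asymptotic variance of the self-normalized estimator, and (A1) follows from the two standing assumptions of [10]. If $h-\pi(h)$ is replaced by $h$, then $V$ is the second moment associated with the unnormalized estimator.

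### 2.2. The updates

As the population size tends to infinity, the weights of [10] follow the recursion $\alpha_d^{t+1}=\alpha_d^tG_d(\alpha^t)$. We study two families of updates that extend it. The *smoothed update* is
$$\alpha_d^{t+1}=\alpha_d^t\,\{1-\eta+\eta\,G_d(\alpha^t)\},\qquad 0<\eta<1.\tag{S}$$
In practice, one averages the old weights with the new weights computed in [10]. The *power update* is
$$\alpha_d^{t+1}\propto\alpha_d^t\,G_d(\alpha^t)^\eta,\qquad 1/2\le\eta\le1.\tag{P}$$
Here $\eta=1$ is the original update, and $\eta=1/2$ is the Power Descent of [7] with index $-1$, learning rate one and no shift.

For (P), and only for (P), we assume that there are measurable functions $\underline q,\overline q$ such that, $\nu$-a.e.,
$$0<\underline q\le q_d\le\overline q<\infty\ \text{ for all }d,\qquad\text{and}\qquad\nu(\overline q/\underline q^{\,2})<\infty.\tag{A2}$$
This is the integrability condition used in [6,7]. All our results concern the deterministic recursions (S) and (P). We make no claim about a fixed population size.

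## 3. THE NUMBER OF LOST GENERATIONS

### 3.1. Finite mixtures

**Theorem 3.1.** *There is an absolute constant $C$ such that, under (A1), the update (S) with $\eta\le1/20$ satisfies*
$$\Lambda\le C\,\frac{\log D}{\eta}.$$

The kernels may be linearly dependent or nearly mutually singular, and all but one may have infinite variance. The measure $\nu$ may also be empirical, so the theorem covers the minimization of a variance estimated from a single sample.

**Theorem 3.2.** *Under (A1) and (A2), the update (P), and in particular the original update, satisfies*
$$\Lambda\le C\log D,$$
*where $C$ depends only on $(\nu,\underline q,\overline q)$.*

By Proposition 4.1 of [10], the optimally cumulated self-normalized estimator has asymptotic variance $(\sum_t1/V(\alpha^t))^{-1}$, the sum running over the generations used. The definition of $\Lambda$ and the monotonicity of $V(\alpha^t)$ give, for $T>\Lambda$ and $t\ge0$,
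$$\frac{V_*}{T}\le\Big(\sum_{t<T}\frac1{V(\alpha^t)}\Big)^{-1}\le\frac{V_*}{T-\Lambda},\qquad 1-\frac{V_*}{V(\alpha^t)}\le\frac{\Lambda}{t+1}.$$
Both theorems therefore yield a rate $\log D/t$ for the last iterate. Section 5.1 shows that the orders are sharp, and that the constant in Theorem 3.2 cannot be absolute.

### 3.2. Arbitrary families of kernels

Now let $d$ range over any measurable space, with $q_d$ jointly measurable, and let $\alpha^0$ be any probability measure. Sums over $d$ become integrals. We include in (A1) the requirement that $q_\alpha<\infty$ $\nu$-a.e. for every probability measure $\alpha$, which is automatic in the PMC setting.

**Theorem 3.3.** *Consider either (S) under (A1), with any $\eta\in(0,1)$, or (P) under (A1) and (A2). Let $\varepsilon>0$ and let $\beta\le e^K\alpha^0$ be a probability measure. Then*
$$V(\alpha^t)\le(1+\varepsilon)V(\beta)\qquad\text{for all }t\ge C\,\frac{1+K}{\eta}.$$
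*The constant $C$ depends only on $\varepsilon$ and on a lower bound for $1-\eta$ in case (S), and only on $\varepsilon$ and $(\nu,\underline q,\overline q)$ in case (P). Moreover,*
$$V(\alpha^t)\downarrow\inf\{V(\beta):\beta\ll\alpha^0\}.$$

With $D$ kernels and a uniform start one can take $K=\log D$. Thus every smoothing step reaches any fixed relative accuracy in $O(\log D)$ generations, uniformly over all models. We do not know whether the stronger conclusion of Theorem 3.1 extends to $1/20<\eta<1$. The constants in our proofs are large, and we have not tried to optimize them.

## 4. GEOMETRIC MEANS ALONG THE TRAJECTORY

We first explain why the EM argument fails. Take two kernels with disjoint supports, so that $V(\alpha)\propto\beta_1^2/\alpha_1+\beta_2^2/\alpha_2$, where $\beta$ is optimal. Let $\beta=(1-b,b)$ and $\alpha=(1-b^2,b^2)$. As $b\to0$, one step of (S) changes $\mathrm{KL}(\beta\,|\,\alpha)$ by an amount tending to $-\log(1-\eta/2)>0$. By continuity, an increase also occurs with positive kernels. We therefore work with windows of generations instead of single steps.

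This section and Sections 6.1 and 6.2 hold in the generality of Theorem 3.3. All $V(\alpha^t)$ are finite, by (A2) in case (P) and because $\alpha^{t+1}\ge(1-\eta)\alpha^t$ in case (S). Set
$$\sigma_t=V(\alpha^t)^{1/2},\qquad y_t=\frac1{\sigma_tq_{\alpha^t}},$$
so that $\nu(y_t)=\sigma_t$ and $G_d(\alpha^t)=\nu(q_dy_t^2)$. Let $\mathbb E_s$ denote expectation under the probability measure $y_s\nu/\sigma_s$. Then
$$\sum_d\alpha_d^s\,\nu(q_dy_s^2f)=\mathbb E_sf.\tag{1}$$
For the window of length $r\ge1$ starting at $s$, define
$$y_{s,r}=(y_s\cdots y_{s+r-1})^{1/r},\qquad R_{s,r}=y_{s,r}/y_s,\qquad G_d(s,r)=\nu(q_dy_{s,r}^2),$$
$$\delta(s,r)=1-\mathbb E_sR_{s,r}=1-\frac{\nu(y_{s,r})}{\sigma_s},\qquad L(s,r)=-\log(1-\delta(s,r)).$$
Finally, let $w(z)=1-\eta+\eta z$ in case (S) and $w(z)=z^\eta$ in case (P).

**Lemma 4.1.** *For all $s\ge0$ and $r\ge1$:*

(i) $\alpha_d^{s+r}\ge\alpha_d^s\,w(G_d(s,r))^r$.

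(ii) $\mathbb E_sR_{s,r}^2\le1$. *In particular $\delta(s,r)\ge0$ and $\sigma_{s+1}\le\sigma_s$.*

(iii) *If $r\ge2$, and $\beta\le e^{K'}\alpha^s$ is a probability measure with $V(\beta)<\infty$, then*
$$\frac12\log\frac{V(\alpha^s)}{V(\beta)}\le L(s,r)+\frac{K'}{2\eta r}.$$

*Proof.* We have $\alpha_d^{t+1}\ge\alpha_d^tw(G_d(\alpha^t))$, since the normalizing constant in (P) is at most one. By Hölder's inequality, $G_d(s,r)$ is at most the geometric mean of the $G_d(\alpha^t)$ over the window. The function $u\mapsto\log w(e^u)$ is convex and increasing, which gives (i).

Part (ii) is trivial for $r=1$. For $r\ge2$ the function $w^r$ is convex. Summing (i) over $d$ and using (1) gives $w(\mathbb E_sR_{s,r}^2)^r\le1$, hence (ii). Note that $\mathbb E_sR_{s,2}^2=\sigma_{s+1}/\sigma_s$.

In the same way, since $w(z)\ge z^\eta$,
$$\nu(q_\beta y_{s,r}^2)^{\eta r}\le\sum_d\beta_d\,w(G_d(s,r))^r\le e^{K'}.$$
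Part (iii) follows from the Cauchy–Schwarz inequality $\nu(y_{s,r})^2\le V(\beta)\,\nu(q_\beta y_{s,r}^2)$. □

To use (iii), we must show that $\delta(s,r)$ is usually small. In case (P), put
$$v_-=\nu(1/\overline q),\qquad v_+=\nu(1/\underline q),\qquad m=\frac{\nu(\underline q/\overline q^{\,2})}{v_+},\qquad M=\frac{\nu(\overline q/\underline q^{\,2})}{v_-}.$$
These numbers are finite and positive. If $y$ is a function of the form $1/(V(\alpha)^{1/2}q_\alpha)$, or a geometric mean of such functions, then
$$\frac1{\overline q\sqrt{v_+}}\le y\le\frac1{\underline q\sqrt{v_-}},\qquad m\le\nu(\underline q\,y^2)\le\nu(\overline q\,y^2)\le M.\tag{2}$$
In particular $m\le1\le M$. Define
$$\kappa=\frac{1-\eta}2\ \text{ in case (S)},\qquad\kappa=\frac m{68M}\ \text{ in case (P)}.$$
In both cases $\kappa\le1/2$ and
$$\alpha^{t+1}\ge e^{-\eta/\kappa}\alpha^t.\tag{3}$$

**Proposition 4.2.** *For all $t\ge0$ and $n,r\ge1$,*
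$$\sum_{s=t}^{t+n-1}\delta(s,r)\le\frac{8r}\kappa\,\log\frac{\sigma_t}{\sigma_{t+n+r}}.$$

The right side is, up to a constant, a bound on the sum over the windows of the decrease of $\log\sigma$ inside each window. The proof is given in Section 6.1. It rests on a recursion in $r$ which, used alone, would give $r\log r$ in place of $r$. A comparison between the two halves of each window removes the logarithm.

## 5. APPLICATIONS

### 5.1. A three-point toy example

Let $\pi$ be uniform on $\{-1,0,1\}$, let $h(x)=x$, and use independent kernels. We specify them at $\pm1$ and put their remaining mass at $0$. Then $9V(\alpha)=1/q_\alpha(-1)+1/q_\alpha(1)$.

**Proposition 5.1.** (i) *For $D\ge3$ and $0<\varepsilon\le1/2$, there are kernels satisfying (A2), with envelopes independent of $D$ and $\varepsilon$, such that both (S) and (P) have*
$$1-\frac{V_*}{V(\alpha^t)}\ge\frac\varepsilon2\qquad\text{for all }t\le\frac{\log(D/2)}{2\eta\varepsilon}.$$
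*In particular $\Lambda\ge\log(D/2)/(4\eta)$.*

(ii) *For the original update with $D=2$, the quantity $\Lambda$ is unbounded over positive kernels.*

*Proof.* (i) Take $q_1(\pm1)=1/4$ and $q_d(\pm1)=(1-\varepsilon)/4$ for $d\ge2$. Then $1-V_*/V(\alpha)=\varepsilon(1-\alpha_1)$. Each step multiplies $\alpha_1$ by at most $e^{2\eta\varepsilon}$, so $\alpha_1^t\le1/2$ in the stated range.

(ii) Take $q_1(-1)=1/2$, $q_2(1)=1/8$ and $q_1(1)=q_2(-1)=\zeta$. At $\zeta=0$ we have $9V(\alpha)=2/\alpha_1+8/\alpha_2$. The iterates alternate between $(1/2,1/2)$ and $(1/5,4/5)$, where $9V=20$, whereas $9V(1/3,2/3)=18$. By continuity, each term of $\Lambda$ has lower limit at least $1/10$ as $\zeta\downarrow0$. □

Such oscillations are a known feature of multiplicative algorithms with exponent one [13].

### 5.2. The Cox-Ingersoll-Ross model

In Section 6.2 of [10], a caplet is priced by adding a drift $\theta$ to the Brownian motion $W$ that drives an Euler scheme up to maturity $\mathsf T$. With respect to the law $\mathbb P$ of the Gaussian increments, the kernels are
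$$q_\theta=\exp(\theta W_{\mathsf T}-\theta^2\mathsf T/2).$$
The measure $\nu$ is $h^2\,\mathbb P$ or $(h-\mathbb Eh)^2\,\mathbb P$, where the discounted payoff $h$ grows at most polynomially in the increments. For $|\theta|\le\theta_0$, condition (A2) therefore holds with
$$\overline q=e^{\theta_0|W_{\mathsf T}|},\qquad\underline q=e^{-\theta_0|W_{\mathsf T}|-\theta_0^2\mathsf T/2}.$$

By Theorem 3.2, the original update has $\Lambda\le C\log D$ for every grid of $D$ drifts in $[-\theta_0,\theta_0]$, with $C$ independent of the grid. By Theorem 3.3, when started from the uniform law on this interval, it drives $V$ to its minimum over all mixtures of these drifts. Indeed, $V$ is weakly continuous by dominated convergence, and absolutely continuous mixing measures are weakly dense.

## 6. PROOFS

### 6.1. Proof of Proposition 4.2

Write $\Delta_s=\log(\sigma_s/\sigma_{s+1})\ge0$ and $\gamma(s,r)=1-\mathbb E_sR_{s,r}^2\ge0$. For $r\ge2$, define
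$$\Gamma(s,r)=(r-1)\{\delta(s+1,r-1)+\Delta_s\}-(r-2)\,\delta(s,r).\tag{4}$$

**Lemma 6.1.** *We have $\Gamma(s,r)\ge\gamma(s,r)$ for $r\ge2$, and $\Gamma(s,r)\ge\delta(s,r)^2/4$ for $r\ge3$. Moreover, for $2\le j\le r$ and $s'=s+r-j$,*
$$L(s,r)\le\frac{r-1}{j-1}\Big\{L(s',j)+\log\frac{\sigma_s}{\sigma_{s'}}\Big\}.\tag{5}$$

*Proof.* Let $p=1/(r-1)$, and abbreviate $\delta=\delta(s,r)$ and $\gamma=\gamma(s,r)$. Since $R_{s,r}^{1+p}=y_{s+1,r-1}/y_s$, Hölder's inequality gives
$$e^{-\Delta_s}\{1-\delta(s+1,r-1)\}=\mathbb E_sR_{s,r}^{1+p}\le(1-\delta)^{1-p}(1-\gamma)^p.\tag{6}$$
The left side is at least $1-\delta(s+1,r-1)-\Delta_s$. The right side is at most $1-(1-p)\delta-p\gamma$. It is also at most
$$(1-\delta)^{1-p}\le1-(1-p)\delta-\tfrac12p(1-p)\delta^2.$$
Multiplying by $r-1$ yields the two bounds on $\Gamma$. Taking logarithms in (6) gives, for $r\ge3$,
$$\frac{L(s,r)}{r-1}\le\frac{L(s+1,r-1)+\Delta_s}{r-2},$$
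and (5) follows by iteration. □

Now consider a window of even length $r=2j$. Put
$$A=y_{s,j}/y_s,\qquad B=y_{s+j,j}/y_s,\qquad Q=\mathbb E_s(A-B)^2,$$
so that $R:=R_{s,r}=\sqrt{AB}$. We omit the argument $(s,r)$ from $\delta,\gamma,\Gamma$.

**Lemma 6.2.** *We have $\Gamma\ge\kappa Q$.*

*Proof.* Let
$$a_d=G_d(s,j),\qquad b_d=G_d(s+j,j),\qquad c_d=\nu(q_d\,y_{s,j}\,y_{s+j,j})\le\sqrt{a_db_d}.$$
By (1), their averages under $\alpha^s$ are $a=\mathbb E_sA^2$, $b=\mathbb E_sB^2$ and $c=\mathbb E_sAB=1-\gamma$. Thus $Q=a+b-2c$. Applying Lemma 4.1(i) to each half of the window gives
$$\sum_d\alpha_d^s\,\{w(a_d)w(b_d)\}^j\le1.\tag{7}$$

*Case (S).* By Jensen's inequality, (7) also holds with exponent one. Expand the product and use $a_db_d\ge c_d^2\ge2c_d-1$. This gives
$$(1-\eta)^2+\eta(1-\eta)(a+b)+\eta^2(2c-1)\le1,$$
which is $(1-\eta)Q\le2\gamma$. Lemma 6.1 concludes this case.

*Case (P).* Since $\eta j\ge1/2$, (7) implies $\sum_d\alpha_d^s\sqrt{a_db_d}\le1$. By (2), $a_d,b_d\le M$, so
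$$\sum_d\alpha_d^s(a_db_d-c_d^2)\le2M\sum_d\alpha_d^s\big(\sqrt{a_db_d}-c_d\big)\le2M\gamma.$$
With $u=y_{s,j}$ and $v=y_{s+j,j}$, Lagrange's identity reads
$$a_db_d-c_d^2=\frac12\iint\{u(x)v(x')-v(x)u(x')\}^2\,q_d(x)q_d(x')\,\nu(dx)\nu(dx').$$
Bound $q_d(x')$ from below by $\underline q(x')$ and average over $d$. By (1) and (2), the result is at least
$$\frac12\,\nu(\underline q\,u^2)\,\min_{z\in\mathbb R}\mathbb E_s(B-zA)^2\ge\frac m2\Big(b-\frac{c^2}a\Big).$$
Since $a\ge m$, we obtain
$$Q=\Big(b-\frac{c^2}a\Big)+\frac{(a-c)^2}a\le\frac{4M\gamma+(a-c)^2}m.$$

It remains to check that $(a-c)^2\le64\Gamma$. If $j=1$, then $a=1$ and $(a-c)^2=\gamma^2\le\Gamma$. Let $j\ge2$. From $\mathbb E_sB\le1$ and $A+B\ge2R$ we get $\mathbb E_sA\ge1-2\delta$, hence $1-4\delta\le a\le1$. Also $1-2\delta\le c\le1$. Therefore $(a-c)^2\le16\delta^2\le64\Gamma$ by Lemma 6.1, and $Q\le68M\Gamma/m$. □

We next bound $Q$ from below. Let $U=(A+B)/2$ and $\delta'=1-\mathbb E_sU$. Since $0\le U-R\le U$,
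$$\frac{(A-B)^2}4=U^2-R^2\ge U(U-R)\ge\frac{U-R}2-\frac{(1-U)^2}8.$$
The last step is clear for $U\ge1/2$. Otherwise it follows from $U(1/2-U)\le(1-U)^2/8$, which is $(1-3U)^2\ge0$. Now
$$\mathbb E_s(U-R)=\delta-\delta',\qquad\mathbb E_s(1-U)^2=Q/4-\gamma+2\delta'\le Q/4+2\delta'.$$
Taking expectations gives $Q\ge\frac89(2\delta-3\delta')$. With $\lambda=8\kappa/9$, Lemma 6.2 then yields
$$\Gamma\ge\lambda(2\delta-3\delta').\tag{8}$$
Furthermore, $\mathbb E_sA=1-\delta(s,j)$ and $\mathbb E_sB=(\sigma_{s+j}/\sigma_s)\{1-\delta(s+j,j)\}$, so
$$2\delta'\le\delta(s,j)+\delta(s+j,j)+\Delta_s+\dots+\Delta_{s+j-1}.\tag{9}$$

Fix $t_0<t_1$ and put $\Delta=\log(\sigma_{t_0}/\sigma_{t_1})$. Let $S(r)$ be the sum of $\delta(s,r)$ over $t_0\le s\le t_1-r+1$. Note that $S(1)=0$. Sum (4) over this range, using $\Gamma\ge0$ for odd $r$ and (8)–(9) for even $r$. We find
$$(r-2)S(r)\le(r-1)\{S(r-1)+\Delta\}\qquad(r\ge3\text{ odd}),$$
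$$(r-2+2\lambda)S(r)\le(r-1)\{S(r-1)+\Delta\}+3\lambda\{S(j)+j\Delta/2\}\qquad(r=2j).$$

Let $\ell_1=6/\lambda+3/2$. We claim that
$$S(r)\le(r-1)\ell_1\Delta\ \text{ for even }r,\qquad S(r)\le\{(r-1)\ell_1+2\}\Delta\ \text{ for odd }r.$$
We argue by induction on $r$. The odd step follows from $(r-1)/(r-2)\le2$. After inserting the bounds on $S(r-1)$ and $S(j)$, the even step reduces to
$$3(2j-1)+6\lambda+\tfrac32\lambda j\le\lambda\ell_1(j+1)=\big(6+\tfrac32\lambda\big)(j+1).$$
This holds because $\lambda\le2$. Since $2\le\ell_1\le8/\kappa$, we have $S(r)\le8r\Delta/\kappa$. Taking $t_0=t$ and $t_1=t+n+r$ proves the proposition. □

### 6.2. Proof of Theorem 3.3

We may assume that $V(\beta)<\infty$. Let $\ell$ be an integer with $\ell\ge8/\kappa$. In this proof, $C$ denotes constants depending only on $\ell$. Put
$$g_s=\frac12\log\frac{V(\alpha^s)}{V(\beta)},\qquad\tau_s=s+\frac{1+K}\eta.$$
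The sequence $g_s$ is nonincreasing, and $g_0\le K/2$ because $q_\beta\le e^Kq_{\alpha^0}$. By (3), Lemma 4.1(iii) applies with $K'=K+\eta s/\kappa$. Hence
$$g_s\le L(s,r)+\ell\,\tau_s/r\qquad(r\ge2).\tag{10}$$

*Step 1: reaching a bounded gap.* Let $k\ge k_0:=96\ell^2$ be an integer, and suppose that $g_t\le16k^2$. Set
$$j=2+\lfloor2\ell\tau_t/k^3\rfloor,\qquad r=k(j-1)+1,\qquad n=48\ell jk^2,\qquad t'=t+n+r.$$
We claim that $g_{t'}\le4k^2$. Suppose not, so that $g_t-g_{t'}\le12k^2$. Write $s'=s+r-j$. Proposition 4.2 and the bound $r-j\le kj$ give
$$\sum_{s=t}^{t+n-1}\Big\{\delta(s',j)+\frac{g_s-g_{s'}}k\Big\}\le12k^2(\ell j+j)\le\frac n2.$$
For some $s$ in this range, the expression in braces is therefore at most $1/2$. By (5),
$$L(s,r)\le k(\log2+k/2)\le2k^2.$$
Since $g_s>4k^2$, (10) implies $2k^2r<\ell(\tau_t+n)$. As $r\ge kj/2$, we get
$$k^3j<\ell\tau_t+48\ell^2jk^2\le\ell\tau_t+k^3j/2.$$
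This contradicts the choice of $j$ and proves the claim. Note also that
$$\tau_{t'}\le(1+C/k)\,\tau_t+Ck^2.$$

Apply the claim successively with $k=2^ik_0$, letting $i$ decrease to $0$ from the smallest value for which $16k^2\ge K/2$. The sum of the numbers $1/k$ is bounded, and the sum of the numbers $k^2$ is at most $C(1+K)\le C\tau_0$. We thus reach a time $t$ with $g_t\le4k_0^2$ and $\tau_t\le C\tau_0$.

*Step 2: reaching a small gap.* Let $0<\xi\le1$. Given $t$, put
$$n=\lceil\tau_t\rceil,\qquad r=\lceil4\ell n/\xi\rceil\le5\ell n/\xi,\qquad t'=t+n+r.$$
Then $\tau_{t'}\le C\tau_t/\xi$. Suppose that $g_{t'}>\xi$. For $t\le s<t+n$, (10) gives $L(s,r)>\xi/2$, hence $\delta(s,r)\ge\xi/4$. By Proposition 4.2,
$$g_t-g_{t'}\ge\frac{n\xi}{4\ell r}\ge\frac{\xi^2}{20\ell^2}.$$
Starting from the time found in Step 1, this can happen at most $C/\xi^2$ times in succession. So $g_t\le\xi$ at some time bounded by $\tau_0$ times a constant depending only on $\ell$ and $\xi$. Choosing $\xi$ with $e^{2\xi}\le1+\varepsilon$ proves the first assertion.

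*Step 3: the limit.* Let $\beta$ have density $f$ with respect to $\alpha^0$. For $\zeta>0$, let $\beta_k$ have density proportional to $\min(f,k)+\zeta$. The first assertion gives $\lim_tV(\alpha^t)\le V(\beta_k)$. Dominated convergence, with dominating function $1/(\zeta q_{\alpha^0})$, gives
$$\limsup_{k\to\infty}V(\beta_k)\le(1+\zeta)V(\beta).$$
Let $\zeta\to0$. Since $\alpha^t\ll\alpha^0$ for every $t$, the limit of $V(\alpha^t)$ is the stated infimum. □

### 6.3. Proof of Theorem 3.1

By Fatou's lemma, $V$ is lower semicontinuous on $\mathcal S_D$. Let $\beta$ be a minimizer, and put
$$\sigma_*=V_*^{1/2},\qquad y_*=\frac1{\sigma_*q_\beta},\qquad g_t=\log\frac{\sigma_t}{\sigma_*}\ge0,\qquad H_t=\sum_d\beta_d\log\frac{\beta_d}{\alpha_d^t}\ge0.$$
Since $1-V_*/V(\alpha^t)\le\min(1,2g_t)$, for every $T_0$ we have
$$\Lambda\le T_0+2\sum_{t\ge T_0}g_t.\tag{11}$$

Differentiating $V$ within the face of the simplex that contains $\beta$ in its relative interior shows that $\nu(q_dy_*^2)=G_d(\beta)=1$ whenever $\beta_d>0$. The differentiation is justified by $q_d\le q_\beta/\beta_d$. The Cauchy–Schwarz inequality then gives
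$$\sum_d\beta_d\sqrt{G_d(s,r)}\ge\sum_d\beta_d\,\nu(q_d\,y_{s,r}\,y_*)=e^{g_s}\{1-\delta(s,r)\}.\tag{12}$$

Now let $\eta\le1/20$. Then $8/\kappa\le17$ and $-\log(1-\eta)\le\min(2\eta,\,0.052)$. By Theorem 3.3 with $K=\log D$, there is an integer $r_0$ such that
$$4\log D\le r_0\le C\log D/\eta,\qquad e^{g_t}\le1.1\ \text{ for all }t\ge40r_0,$$
where $C$ is absolute. Put $r_i=2^ir_0$ and $T_i=40r_i$.

Fix $i$ and $s$ with $T_i\le s<T_{i+1}+r_i=81r_i$, and let
$$x_d=\frac1{r_i}\log\frac{\alpha_d^{s+r_i}}{\alpha_d^s}.$$
Each step multiplies a weight by at least $1-\eta$. In particular $\alpha_d^s\ge(1-\eta)^s/D$, and so
$$-2\eta\le x_d\le\tfrac14+81\times0.052<4.5.$$
The function $(e^x-1-x)/x^2$ is increasing, and at $x=4.5$ it is smaller than $5\le1/(4\eta)$. By Lemma 4.1(i),
$$G_d(s,r_i)\le1+\frac{e^{x_d}-1}\eta\le\Big(1+\frac{x_d}{2\eta}\Big)^2.$$
Insert this bound into (12), noting that $1+x_d/(2\eta)\ge0$ and $\sum_d\beta_dx_d=(H_s-H_{s+r_i})/r_i$. We obtain
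$$g_s\le e^{g_s}-1\le\frac{H_s-H_{s+r_i}}{2\eta r_i}+1.1\,\delta(s,r_i).\tag{13}$$

Define
$$\Sigma_i=\sum_{s=T_i}^{T_{i+1}-1}g_s,\qquad\overline H_i=\frac1{r_i}\sum_{s=T_i}^{T_i+r_i-1}H_s.$$
Sum (13) with weight one over $T_i\le s<T_{i+1}$, and with weight $1/2$ over $T_{i+1}\le s<T_{i+1}+r_i$. The entropy terms telescope, and Proposition 4.2 controls the other terms:
$$\Sigma_i\le\frac{\overline H_i-\overline H_{i+1}}{2\eta}+18.7\,r_i\,g_{T_i}.$$
For $i\ge1$, monotonicity gives $\Sigma_{i-1}\ge20\,r_i\,g_{T_i}$, so the last term is at most $0.935\,\Sigma_{i-1}$. For $i=0$ it is at most $2r_0$. Summing over $i\le I$ and letting $I\to\infty$, we get
$$0.065\sum_{t\ge T_0}g_t\le\frac{\overline H_0}{2\eta}+2r_0.$$
Finally, $\overline H_0\le\log D+82\eta r_0$. Together with (11), this proves the theorem. □

### 6.4. Proof of Theorem 3.2

We keep the notation $\beta,\sigma_*,y_*,g_t,H_t$ and the bound (11). Under (A2), $V$ is differentiable on the whole simplex. Optimality therefore gives $G_d(\beta)\le1$ for every $d$, with equality when $\beta_d>0$.

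For $\beta_d>0$, let $P_d$ be the probability measure $q_dy_*^2\nu$, and let $P=\sum_d\beta_dP_d=y_*\nu/\sigma_*$. Fix $t$, and put $\rho=y_t/y_*$ and $u=e^{g_t}-1$. Then
$$P(\rho)=1+u,\qquad P(1/\rho)=(1+u)\sum_d\alpha_d^tG_d(\beta)\le1+u,$$
so that
$$P\{(\rho-1)^2/\rho\}\le2u.\tag{14}$$

Let $z_d$ and $v_d$ be the mean and variance of $\rho$ under $P_d$. Thus $G_d(\alpha^t)=z_d^2+v_d$. Split the following integral according to whether $\overline q\le k\underline q$. By (2) and (14), for every $k>0$,
$$(z_d-1)^2+v_d\le\nu\{\overline q\,(y_t-y_*)^2\}\le2k\sqrt{v_+/v_-}\;u+\frac1{v_-}\,\nu\Big(\frac{\overline q}{\underline q^{\,2}}\,\mathbb 1_{\{\overline q>k\underline q\}}\Big).$$
Hence $z_d\to1$ and $v_d\to0$ as $u\to0$, at a rate depending only on $(\nu,\underline q,\overline q)$. All the terms $o(1)$ below are uniform in this sense.

Let $Z=\sum_d\beta_d(z_d-1)^2$. The function $(z-1)^2/z$ is convex, so (14) gives $\sum_d\beta_d(z_d-1)^2/z_d\le2u$. Therefore
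$$Z\le(2+o(1))\,u.$$
Every $P_d$ dominates the measure $\underline q\,y_*^2\nu$, whose mass is at least $m$. If $\bar z$ is the mean of $\rho$ under the normalization of this measure, then $v_d\ge m(z_d-\bar z)^2$. Since $\sum_d\beta_dz_d=1+u$, it follows that
$$\sum_d\beta_dv_d\ge m(Z-u^2).$$

For small $u$, Taylor's formula gives
$$\log(z_d^2+v_d)\ge2(z_d-1)-(1+o(1))(z_d-1)^2+v_d/2.$$
Consequently,
$$\sum_d\beta_d\log G_d(\alpha^t)\ge2u-\Big(1-\frac m2+o(1)\Big)Z-\frac{mu^2}2\ge(m-o(1))\,u.$$

By Theorem 3.3, there is $T_0\le C\log D$, with $C$ depending only on $(\nu,\underline q,\overline q)$, such that the right side is at least $mg_t/2$ for all $t\ge T_0$. For these $t$,
$$H_t-H_{t+1}\ge\eta\sum_d\beta_d\log G_d(\alpha^t)\ge\frac m4\,g_t.$$
Summing over $t$ and using (3),
$$\sum_{t\ge T_0}g_t\le\frac4m\,H_{T_0}\le\frac4m\Big(\log D+\frac{T_0}\kappa\Big).$$
The theorem follows from (11). □
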